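# A Short Proof of Strong Convergence for Regularized Gradient-Projection Algorithms

Claude

*Autonomous unpublished manuscript*

Tian and Gong proved that two regularized gradient-projection algorithms, one implicit and one explicit, converge in norm to the solution of a constrained convex minimization problem that is selected by a strongly monotone variational inequality. We derive both theorems from a single one-step inequality. As in their work, the problem is posed in a Hilbert space and has a solution, the gradient is $(1/L)$-inverse strongly monotone, and the step size lies in $(0,2/L)$. The proof uses an approximate Lagrange multiplier. It needs no preliminary bound on the iterates, no asymptotic regularity, no subsequences, and no weak topology. Of the five original conditions on the parameter sequences, only the first three are used.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $\operatorname{Proj}_C$ is the nearest point mapping onto $C$. We call an operator $A:C\to H$

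(i) *$\ell$-Lipschitzian* if $\|Ax-Ay\|\le \ell\|x-y\|$ (*nonexpansive* if $\ell=1$, a *contraction* if $\ell<1$);

(ii) *$\beta$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\beta\|x-y\|^2$;

(iii) *$\nu$-inverse strongly monotone* (*$\nu$-ism*) if $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$.

Here $\beta,\nu>0$, and the inequalities are required for all $x,y\in C$.

We study the problem
$$\min_{x\in C}f(x)\tag{1}$$
under the following assumption.

**(A1)** The function $f:C\to\mathbb R$ is convex and Fréchet differentiable, $\nabla f$ is $(1/L)$-ism, the solution set $S$ of (1) is nonempty, and $0<\gamma<2/L$.

The iterates of $\operatorname{Proj}_C(I-\gamma\nabla f)$ converge weakly to a point of $S$, but they may fail to converge in norm [1]. A standard remedy, developed by Halpern [2], Moudafi [3], Yamada [4], and Tian [5], is to add a vanishing term that pulls the iterates toward one solution. Its data will satisfy the next assumption.

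**(A2)** The operator $h:C\to H$ is $\rho$-Lipschitzian, $F:C\to H$ is $k$-Lipschitzian and $\eta$-strongly monotone, and $\lambda,\mu>0$ satisfy $\sigma:=\mu\eta-\lambda\rho>0$.

Tian and Gong [6] combined this remedy with the regularization $f_\alpha=f+\frac\alpha2\|\cdot\|^2$. Their algorithms are built from the mappings
$$X_{s,\alpha}(x):=\operatorname{Proj}_C\big[s\lambda h(x)+(I-s\mu F)\operatorname{Proj}_C(I-\gamma\nabla f_\alpha)(x)\big].\tag{2}$$
They assume (A1), $0<\rho<1$, $0<\mu<2\eta/k^2$, and $0<\lambda\rho<\mu\eta-\mu^2k^2/2$, so (A2) holds in their setting. Their main result [6, Theorem 8] concerns the sequence $x_{n+1}=X_{s_n,\alpha_n}(x_n)$, where $s_n,\alpha_n\in(0,1)$ satisfy

- (C1) $s_n\to0$;
- (C2) $\alpha_n/s_n\to0$;
- (C3) $\sum s_n=\infty$;
- (C4) $\sum|s_{n+1}-s_n|<\infty$;
- (C5) $\sum|\alpha_{n+1}-\alpha_n|<\infty$.

It states that $x_n$ converges in norm to the unique $x^*\in S$ with
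$$\langle(\mu F-\lambda h)x^*,z-x^*\rangle\ge0,\qquad\forall z\in S.\tag{3}$$
The proof shows in turn that $\{x_n\}$ is bounded, that $x_{n+1}-x_n\to0$, and that the fixed point residuals vanish. It then locates a weak cluster point by the demiclosedness principle and applies a lemma on recursive inequalities. The implicit algorithm [6, Theorem 7] has a separate proof.

For averaged and strongly nonexpansive mappings, conditions such as (C4) are known to be unnecessary; see Hirstoaga [7], Suzuki [8], and Saejung [9]. Perturbations of size $o(s_n)$ are treated in [10, Lemma 4.3]. We therefore do not present the removal of (C4) and (C5) as a new phenomenon. The usual short route to such results keeps the boundedness and demiclosedness steps and adds a case analysis along subsequences, often through the lemma of Maingé [11] or that of Saejung and Yotkaew [12]. A recent device of this kind, applied in $\mathbb R^n$, is [13, Lemma 3.1].

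Closer to our argument are the proofs by function values of Cabot [14] and Solodov [15] in finite dimensions, and especially that of May [16] in Hilbert space. May treats a related algorithm whose selection operator is a gradient and whose regularization parameters decrease. He proves that $\sum\|x_{n+1}-x_n\|^2<\infty$ and analyzes the weak cluster points of the regularized minimizers.

We replace these asymptotic steps by one estimate for the mapping (2). Under (A1) and (A2), for each $\varepsilon\in(0,1]$,
$$\|X_{s,\alpha}(x)-x^*\|^2-\varepsilon\le(1-\sigma s)\big(\|x-x^*\|^2-\varepsilon\big),\qquad\forall x\in C,\tag{4}$$
once $s>0$ and $\alpha/s\ge0$ are small enough. The implicit theorem follows by inserting a fixed point into (4), and the explicit theorem follows by iterating (4).

The reason for (4) is as follows. A gradient-projection step lowers the squared distance to $x^*$ by a fixed multiple of the gap $f-\min_Cf$. The only troublesome term produced by $h$ and $F$ is, up to a small error, at most $sK$ times the same gap, where $K$ is an approximate Lagrange multiplier. For small $s$, the gain covers the loss.

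The ingredients have precedents. Lemma 4 below is a form of the standard gradient-projection estimate (compare [16]). Lemma 5 is an elementary relative of the sequential multiplier rules in [17, 18]. Attouch and Czarnecki [19] balance a normal vector against a penalty function in a similar way, under an integrability hypothesis that is not needed here. Weak compactness was removed from related proofs, by other means, in the quantitative work of Kohlenbach [20] and Körnlein [21]. Our contribution is the reduction to (4) and its direct proof.

## 2. Preliminaries

Under (A1), the set $S$ is closed and convex, and $\nabla f$ is $L$-Lipschitzian by the Cauchy–Schwarz inequality. We also have the usual first-order inequalities
$$f(x)-f(z)\le\langle\nabla f(x),x-z\rangle,\qquad\langle\nabla f(p),z-p\rangle\ge0,\tag{5}$$
for $x,z\in C$ and $p\in S$. The three lemmas of this section are textbook facts.

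**Lemma 1** (see [22]). *For $x\in H$ and $y\in C$, one has $y=\operatorname{Proj}_Cx$ exactly when $\langle x-y,y-z\rangle\ge0$ for all $z\in C$. Consequently, $\operatorname{Proj}_C$ is nonexpansive and $I-\operatorname{Proj}_C$ is $1$-ism.*

**Lemma 2.** *Nonempty bounded closed convex sets $B_1\supset B_2\supset\cdots$ in $H$ have a common point.*

*Proof.* Put $z_j=\operatorname{Proj}_{B_j}0$. For $j\ge i$, Lemma 1 gives $\|z_j-z_i\|^2\le\|z_j\|^2-\|z_i\|^2$. Thus the norms $\|z_j\|$ increase to a finite limit, and $\{z_j\}$ is a Cauchy sequence. Its limit lies in every $B_j$. $\square$

**Lemma 3.** *Let $G:C\to H$ be $\beta$-strongly monotone and $\ell$-Lipschitzian. Then $I-tG$ is $(1-2t\beta+t^2\ell^2)^{1/2}$-Lipschitzian for $t>0$, and exactly one $p\in C$ satisfies $\langle Gp,z-p\rangle\ge0$ for all $z\in C$.*

*Proof.* The first assertion follows by expanding the square. Hence $\operatorname{Proj}_C(I-tG)$ is a contraction of $C$ for small $t>0$ and has exactly one fixed point. By Lemma 1, its fixed points are the solutions of the stated inequality. $\square$

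## 3. Main Results

In this section (A1) and (A2) are in force. The operator $\mu F-\lambda h$ is Lipschitzian and $\sigma$-strongly monotone, so Lemma 3, applied on $S$, shows that (3) has a unique solution $x^*\in S$. We write
$$g:=f-\min_Cf,\qquad T:=\operatorname{Proj}_C(I-\gamma\nabla f),\qquad T_\alpha:=\operatorname{Proj}_C(I-\gamma\nabla f_\alpha).$$
The function $g$ is continuous, convex, and nonnegative on $C$, and it vanishes exactly on $S$.

**Lemma 4.** *Let $\theta:=\min\{2\gamma,\,1/L-\gamma/2\}>0$. For all $x\in C$ and $p\in S$,*
$$\|Tx-p\|^2+\theta g(Tx)\le\|x-p\|^2.\tag{6}$$

*Proof.* Put $y=Tx$, $d=\|x-y\|$, and $a=\nabla f(x)-\nabla f(p)$. By (5) and inverse strong monotonicity,
$$\langle\nabla f(x),y-p\rangle\ge\langle a,x-p\rangle+\langle a,y-x\rangle\ge\frac{\|a\|^2}{L}-\|a\|d\ge-\frac{Ld^2}{4}.$$
Thus $m:=\langle\nabla f(x),y-p\rangle+Ld^2/4$ is nonnegative. By (5) and the Lipschitz continuity of $\nabla f$,
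$$g(y)\le\langle\nabla f(y),y-x\rangle+\langle\nabla f(x),x-p\rangle\le Ld^2+\langle\nabla f(x),y-p\rangle\le Ld^2+m.$$
Finally, Lemma 1 gives $\langle x-y,y-p\rangle\ge\gamma\langle\nabla f(x),y-p\rangle$, so
$$\|x-p\|^2-\|y-p\|^2=d^2+2\langle x-y,y-p\rangle\ge\Big(1-\frac{\gamma L}2\Big)d^2+2\gamma m\ge\theta g(y).\qquad\square$$

The next lemma supplies the approximate multiplier for the constraint $g\le0$.

**Lemma 5.** *Let $p\in S$ and $u\in H$ satisfy $\langle u,z-p\rangle\le0$ for all $z\in S$. For every $\varepsilon>0$ there is $K>0$ such that*
$$\langle u,y-p\rangle\le\varepsilon\big(1+\|y-p\|^2\big)+Kg(y),\qquad\forall y\in C.\tag{7}$$

*Proof.* For $j=1,2,\dots$, let
$$B_j:=\big\{y\in C:\ \varepsilon\big(1+\|y-p\|^2\big)+jg(y)\le\langle u,y-p\rangle\big\}.$$
These sets are closed, convex, and decreasing, and they lie within distance $\|u\|/\varepsilon$ of $p$. A common point $y$ would satisfy both $g(y)=0$ and $\langle u,y-p\rangle\ge\varepsilon$, contrary to the hypothesis. By Lemma 2 some $B_K$ is empty, which gives (7). $\square$

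**Proposition 6.** *Assume (A1) and (A2). For every $\varepsilon\in(0,1]$ there is $\delta\in(0,1/\sigma)$ such that (4) holds whenever $0<s\le\delta$ and $0\le\alpha\le\delta s$.*

*Proof.* Let $0<s\le\delta\le1$ and $0\le\alpha\le\delta s$, with $\delta$ to be chosen below. Write $p=x^*$ and $u=\lambda h(p)-\mu F(p)$. For $x\in C$, put
$$r=\|x-p\|,\qquad y=Tx,\qquad v=\lambda h(x)-\mu F(y).$$
Then $X_{s,\alpha}(x)=\operatorname{Proj}_C(y+sv+e)$, where $e=(I-s\mu F)T_\alpha x-(I-s\mu F)y$. We have $\|y-p\|\le r$ by (6), and $\|T_\alpha x-y\|\le\gamma\alpha\|x\|$ by Lemma 1. Therefore
$$\|v\|\le\|u\|+(\lambda\rho+\mu k)r,\qquad\|e\|\le\delta s\,(1+\mu k)\gamma(\|p\|+r).$$
Since $s^2\le\delta s$, it follows that $2r\|e\|+\|sv+e\|^2\le M\delta s(1+r^2)$ for a constant $M$ independent of $x$, $s$, $\alpha$, and $\delta$. Dropping the projection and expanding the square, we obtain
$$\|X_{s,\alpha}(x)-p\|^2\le\|y-p\|^2+2s\langle v,y-p\rangle+M\delta s(1+r^2).\tag{8}$$

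By (3), Lemma 5 applies to the vector $2u$ with tolerance $\sigma\varepsilon/2$. Let $K$ be the resulting constant. As $v=u+\lambda(h(x)-h(p))-\mu(F(y)-F(p))$, assumption (A2) and the bound $\|y-p\|\le r$ give
$$2\langle v,y-p\rangle\le\frac{\sigma\varepsilon}2(1+r^2)+Kg(y)+2\lambda\rho r^2-2\mu\eta\|y-p\|^2.\tag{9}$$

Now choose $\delta$ so small that $M\delta\le\sigma\varepsilon/2$ and $K\delta\le(1-2\mu\eta\delta)\theta$. Then $\sigma\delta<1$ and $0<Ks\le(1-2\mu\eta s)\theta$. Substituting (9) into (8), and then using (6) and $\varepsilon\le1$, we find
$$\begin{aligned}
\|X_{s,\alpha}(x)-p\|^2&\le(1-2\mu\eta s)\big(\|y-p\|^2+\theta g(y)\big)+2\lambda\rho sr^2+\sigma\varepsilon s(1+r^2)\\
&\le(1-2\sigma s)r^2+\sigma\varepsilon s(1+r^2)\\
&\le(1-\sigma s)r^2+\sigma\varepsilon s.
\end{aligned}$$
This is (4). $\square$

We treat the implicit algorithm first.

**Theorem 7.** *Assume (A1) and (A2), and let $\alpha_t\ge0$ satisfy $\alpha_t/t\to0$ as $t\to0^+$. For all sufficiently small $t>0$, the equation $x_t=X_{t,\alpha_t}(x_t)$ has a unique solution in $C$. As $t\to0^+$, this solution converges in norm to the minimizer $x^*$ of (1) determined by (3).*

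*Proof.* Expanding the square and using (A1) shows that $I-\gamma\nabla f$ is nonexpansive, so $T_\alpha$ is $(1+\gamma\alpha)$-Lipschitzian. By Lemma 3, the mapping $X_{t,\alpha_t}$ is Lipschitzian with constant
$$t\lambda\rho+(1-2t\mu\eta+t^2\mu^2k^2)^{1/2}(1+\gamma\alpha_t)=1-\sigma t+o(t).$$
It is thus a contraction for small $t$, and $x_t$ exists and is unique.

Given $\varepsilon\in(0,1]$, inequality (4) with $x=x_t$ yields $\|x_t-x^*\|^2\le\varepsilon$ for all small $t$. $\square$

The result for the explicit algorithm contains [6, Theorem 8]. Its proof does not use Theorem 7.

**Theorem 8.** *Assume (A1) and (A2), and let $s_n\in(0,1)$ and $\alpha_n\ge0$ satisfy (C1)–(C3). For every $x_0\in C$, the sequence*
$$x_{n+1}=\operatorname{Proj}_C\big[s_n\lambda h(x_n)+(I-s_n\mu F)\operatorname{Proj}_C(I-\gamma\nabla f_{\alpha_n})(x_n)\big]\tag{10}$$
*converges in norm to the minimizer $x^*$ of (1) determined by (3).*

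*Proof.* Fix $\varepsilon\in(0,1]$ and take $\delta$ from Proposition 6. By (C1) and (C2), there is $N$ such that $s_n\le\delta$ and $\alpha_n\le\delta s_n$ for $n\ge N$. Iterating (4) gives
$$\|x_n-x^*\|^2-\varepsilon\le\big(\|x_N-x^*\|^2-\varepsilon\big)\prod_{j=N}^{n-1}(1-\sigma s_j),\qquad n>N.$$
The factors lie in $(0,1)$, and their product tends to $0$ by (C3). Hence $\limsup_{n}\|x_n-x^*\|^2\le\varepsilon$. Since $\varepsilon$ was arbitrary, $x_n\to x^*$. $\square$

## 4. An Application

We next recover [6, Theorem 9]. Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets in real Hilbert spaces, and let $B:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem of Censor and Elfving [23] asks for a point of
$$\Gamma:=\{x\in C:\ Bx\in Q\}.$$

**Theorem 9.** *Suppose that $\Gamma\ne\emptyset$, that $0<\gamma<2/\|B\|^2$, and that (A2) holds in $H_1$. Let $s_n\in(0,1)$ and $\alpha_n\ge0$ satisfy (C1)–(C3). For every $x_0\in C$, the sequence defined by*
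$$\begin{aligned}
z_n&=\operatorname{Proj}_C\big[x_n-\gamma B^*(I-\operatorname{Proj}_Q)Bx_n-\gamma\alpha_nx_n\big],\\
x_{n+1}&=\operatorname{Proj}_C\big[s_n\lambda h(x_n)+(I-s_n\mu F)z_n\big]
\end{aligned}\tag{11}$$
*converges in norm to the solution of (3) with $S=\Gamma$.*

*Proof.* The function $f(x)=\frac12\operatorname{dist}(Bx,Q)^2$ is convex and Fréchet differentiable, with $\nabla f=B^*(I-\operatorname{Proj}_Q)B$ (see [22]). Its set of minimizers over $C$ is $\Gamma$. For $w=(I-\operatorname{Proj}_Q)Bx-(I-\operatorname{Proj}_Q)By$, Lemma 1 gives
$$\langle B^*w,x-y\rangle=\langle w,Bx-By\rangle\ge\|w\|^2\ge\|B\|^{-2}\|B^*w\|^2.$$
So (A1) holds with $L=\|B\|^2$, and (11) is the iteration (10) for this $f$. $\square$

## 5. Numerical Example

The following example can be computed exactly. It shows that none of (C1)–(C3) can be omitted from Theorem 8.

*Example 10.* In (11), take $H_1=C=\mathbb R^2$, $H_2=\mathbb R$, $B(a,b)=a$, and $Q=\{0\}$. Let $F=I$, $h\equiv(1,1)$, and $\gamma=\lambda=\mu=1$. Then $x^*=(0,1)$, and $x_n=(a_n,b_n)$ satisfies
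$$a_{n+1}=s_n-(1-s_n)\alpha_na_n,\qquad b_{n+1}=s_n+(1-s_n)(1-\alpha_n)b_n.$$

If $\alpha_n=0$ and $x_0=0$, then
$$x_{n+1}-x^*=\Big(s_n,\ -\prod_{j=0}^n(1-s_j)\Big).$$
In this case $x_n\to x^*$ if and only if (C1) and (C3) hold. One admissible choice is $s_n=(2+(-1)^n)/(n+4)$, which violates (C4).

If instead $s_n=1/(n+3)$ and $\alpha_n=1/(n+2)$, then all of (C1)–(C5) hold except (C2). Starting from $b_0=1/2$, we get $b_n=1/2$ for every $n$, so $x_n$ does not converge to $x^*$.

## References

[1] H.-K. Xu, "Averaged mappings and the gradient-projection algorithm," *Journal of Optimization Theory and Applications*, vol. 150, pp. 360–378, 2011.

[2] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[3] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

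[4] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, Elsevier, 2001.

[5] M. Tian, "A general iterative algorithm for nonexpansive mappings in Hilbert spaces," *Nonlinear Analysis*, vol. 73, pp. 689–694, 2010.

[6] M. Tian and J.-Y. Gong, "Strong convergence of modified algorithms based on the regularization for the constrained convex minimization problem," *Abstract and Applied Analysis*, vol. 2014, Article ID 870102, 2014.

[7] S. A. Hirstoaga, "Iterative selection methods for common fixed point problems," *Journal of Mathematical Analysis and Applications*, vol. 324, pp. 1020–1035, 2006.

[8] T. Suzuki, "A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings," *Proceedings of the American Mathematical Society*, vol. 135, pp. 99–106, 2007.

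[9] S. Saejung, "Halpern's iteration in Banach spaces," *Nonlinear Analysis*, vol. 73, pp. 3431–3439, 2010.

[10] K. Aoyama, "Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space," arXiv:1709.08901, 2017.

[11] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[12] S. Saejung and P. Yotkaew, "Approximation of zeros of inverse strongly monotone operators in Banach spaces," *Nonlinear Analysis*, vol. 75, pp. 742–750, 2012.

[13] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," arXiv:2601.14451, 2026.

[14] A. Cabot, "Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization," *SIAM Journal on Optimization*, vol. 15, pp. 555–572, 2005.

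[15] M. Solodov, "An explicit descent method for bilevel convex optimization," *Journal of Convex Analysis*, vol. 14, pp. 227–237, 2007.

[16] R. May, "On the strong convergence of the gradient projection algorithm with Tikhonov regularizing term," arXiv:1910.07873, 2019.

[17] V. Jeyakumar, G. M. Lee, and N. Dinh, "New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs," *SIAM Journal on Optimization*, vol. 14, pp. 534–547, 2003.

[18] R. I. Boţ, E. R. Csetnek, and G. Wanka, "Sequential optimality conditions in convex programming via perturbation approach," *Journal of Convex Analysis*, vol. 15, pp. 149–164, 2008.

[19] H. Attouch and M.-O. Czarnecki, "Asymptotic behavior of coupled dynamical systems with multiscale aspects," *Journal of Differential Equations*, vol. 248, pp. 1315–1344, 2010.

[20] U. Kohlenbach, "On quantitative versions of theorems due to F. E. Browder and R. Wittmann," *Advances in Mathematics*, vol. 226, pp. 2764–2795, 2011.

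[21] D. Körnlein, "Quantitative strong convergence for the hybrid steepest descent method," arXiv:1610.00517, 2016.

[22] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[23] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.
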